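\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Complete and Fast Clebsch-Gordan Tensor Products\\
with a Three-Term Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Clebsch-Gordan tensor product (CGTP) is a major cost in
$E(3)$-equivariant neural networks. \citet{xie2026} showed that pointwise
cross products of vector signals on the sphere reach every nontrivial CGTP
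path, and deduced that full CGTP up to degree $L$ takes $O(L^4\log^2L)$
operations. Their argument rests on 27 tabulated formulas for Wigner $9j$
symbols, followed by casework on the degrees. We give a short proof that uses
no $9j$ symbols, no closed form for any coupling coefficient, and no
distinction between even and odd paths. In a moving frame, one cross product
carries each path with two weights, which are adjacent Clebsch-Gordan
coefficients. A three-term recursion prevents both from vanishing. We also
give a second, independent proof of the runtime bound, which needs only the
ordinary FFT and improves the bound to $O(L^4\log L)$.
\end{abstract}

\section{Introduction}

An $E(3)$-equivariant network stores its features as irreducible
representations (irreps) of the rotation group, and combines them with the
Clebsch-Gordan tensor product \citep{thomas2018}. When each input has one
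irrep of every degree up to $L$, the product has $(L+1)^4$ entries. Direct
evaluation costs $O(L^6)$ operations, or $O(L^5)$ using sparsity.

The Gaunt tensor product of \citet{luo2024} multiplies scalar signals on the
sphere instead. \citet{xie2025} observed that fast spherical harmonic
transforms give it a real asymptotic advantage, but that it loses every path
$(j_1,j_2,j_3)$ of odd sum. \citet{xie2026} then introduced the vector signal
tensor product (VSTP), the pointwise cross product of vector signals. Their
main result has three parts (Theorem~5.2, Corollary~5.3 and Section~6.2
there): VSTP reaches every path except $(0,0,0)$; at most nine VSTPs simulate
the CGTP of two irreps; and full CGTP therefore costs $O(L^4\log^2L)$. The
proof derives a Gaunt formula with a $9j$ symbol, locates the zeros of that
symbol from 27 tabulated expressions, and chooses orbital labels case by case.

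Later work simplified the construction. \citet{heyraud2026} and
\citet{bochkarev2026} keep the Gaunt product for even paths and use the
Poisson bracket on the sphere for odd ones. This route needs two nonvanishing
statements. The even one comes from the classical closed form of
$C^{j_3,0}_{j_1,0,j_2,0}$, and \citet{heyraud2026} obtain the odd one from a
$9j$ formula. They also merge the two operations into a single dot product of
vector signals.

\citet{liang2026} use spin-weighted harmonics, a direction that
\citet{xie2026} had suggested. Their path completion proposition allows spin
weights as large as the degrees, and they report the $O(L^4\log^2L)$ bound for
spin weights at most one. We use the same classical harmonics, and this is the
closest setup to ours.

The difficulty in the theorem is to show that a coupling constant is nonzero.
Our observation is that one need not know \emph{which} constant is nonzero. We
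arrange for two consecutive terms of a recursion to appear in the output, and
use whichever survives. This paper contributes:
\begin{itemize}
  \item a short proof of all three parts of the result of \citet{xie2026},
  for their cross product, with one VSTP per pair of irreps
  (Theorem~\ref{thm:main} and Corollary~\ref{cor:runtime});
  \item an independent proof that full CGTP costs $O(L^4\log L)$, using one
  polynomial multiplication per pair of irreps (Theorem~\ref{thm:poly}).
\end{itemize}

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:frame}
computes cross products in a moving frame, and Section~\ref{sec:complete}
proves completeness. Section~\ref{sec:runtime} gives the two runtime bounds.

\section{Tensor products and interactability}
\label{sec:setup}

We use the standard complex conventions \citep{varshalovich1988}. For an
integer $j\geq0$, let $V_j$ be the irrep of $SO(3)$ with orthonormal basis
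$\ket{j,m}$, $|m|\leq j$. We write $x_m$ for the components of $x\in V_j$ and
$Rx$ for the action of a rotation $R$. Rotation by $\phi$ about the axis
$\hat z$ multiplies $\ket{j,m}$ by $e^{-im\phi}$, and the ladder operators are
\[
  J_\pm\ket{j,m}=\gamma^\pm_j(m)\ket{j,m\pm1},
  \qquad \gamma_j^\pm(m)=\sqrt{(j\mp m)(j\pm m+1)}.
\]
Thus $\gamma^\pm_j(m)\neq0$ whenever $m$ and $m\pm1$ both lie in $[-j,j]$.

A \emph{path} is a triple $(j_1,j_2,j_3)$ with
$|j_1-j_2|\leq j_3\leq j_1+j_2$. The Clebsch-Gordan coefficients form a real
orthogonal matrix, which identifies $V_{j_1}\otimes V_{j_2}$ equivariantly
with the direct sum of these $V_{j_3}$. For $x\in V_{j_1}$ and $y\in V_{j_2}$,
the parts $z^{(j_3)}=(x\otimes y)^{(j_3)}$ are therefore determined by
\begin{equation}
  x_my_n=\sum_{j_3}C^{j_3,m+n}_{j_1,m,j_2,n}\,z^{(j_3)}_{m+n}.
  \label{eq:cg}
\end{equation}
Components and coefficients with an index out of range are zero. \emph{Full
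CGTP} takes two elements of $V_0\oplus\dots\oplus V_L$ and returns these parts
for every path with $j_1,j_2\leq L$.

\begin{definition}[Interactability, \citealp{xie2025,xie2026}]
Let $T:X\times Y\to Z$ be bilinear and equivariant. A path is
\emph{interactable} under $T$ if there are equivariant linear maps
$\Lambda_1:V_{j_1}\to X$, $\Lambda_2:V_{j_2}\to Y$ and
$\Lambda_3:Z\to V_{j_3}$ for which $\Lambda_3T(\Lambda_1x,\Lambda_2y)$ is not
identically zero.
\end{definition}

Identify $V_1$ with $\CC^3$ through the basis $e_0=\hat z$,
$e_{\pm1}=\mp(\hat x\pm i\hat y)/\sqrt2$. A \emph{vector signal} is a map
$F:S^2\to\CC^3$, and rotations act on it by $(RF)(r)=R\,F(R^{-1}r)$. Let $S_N$
be the space of signals whose components are combinations of spherical
harmonics $Y_\ell^m$ with $\ell\leq N$. Coupling $V_\ell$ with $V_1$ gives an
orthonormal basis of $S_N$, the \emph{vector spherical harmonics}
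\begin{equation}
  \Y^\ell_{j,m}=\sum_{\mu=-1}^{1}C^{j,m}_{\ell,m-\mu,1,\mu}\,
  Y_\ell^{m-\mu}\,e_\mu,
  \qquad \ell\leq N,\quad |j-1|\leq\ell\leq j+1,\quad |m|\leq j.
  \label{eq:vsh}
\end{equation}
By construction, the map $x\mapsto\Y^\ell x=\sum_mx_m\Y^\ell_{j,m}$ is
equivariant on $V_j$.

\begin{definition}[VSTP, \citealp{xie2026}]
The VSTP of degree $N$ is the pointwise cross product
$S_N\times S_N\to S_{2N}$, with inputs and output written in the
basis~\eqref{eq:vsh}.
\end{definition}

\section{Vector signals in a moving frame}
\label{sec:frame}

The material in this section is classical, and we include proofs to be
self-contained. The signals below are the helicity form of the vector
harmonics \citep{jacob1959}, and their components are the harmonics of spin
weight $0$ and $\pm1$ \citep{newman1966,goldberg1967}.

\subsection{Frame signals}

\begin{definition}[Frame signals]
For $x\in V_j$ and $\mu\in\{-1,0,1\}$, define a vector signal $E_\mu x$ by
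\[
  (E_\mu x)(R\hat z)=(R^{-1}x)_\mu\,Re_\mu,\qquad R\in SO(3).
\]
\end{definition}

The point $R\hat z$ determines $R$ up to right multiplication by a rotation
about $\hat z$. Such a change multiplies the two factors by $e^{i\mu\phi}$ and
$e^{-i\mu\phi}$, so $E_\mu x$ is well defined. The formula also shows that
$E_\mu$ is equivariant.

\begin{lemma}[Frame coordinates]
\label{lem:basis}
If $x\in V_j$, then $E_\mu x\in S_{j+1}$. Every $F\in S_N$ has a unique finite
expansion
\[
  F=\sum_j\ \sum_{|\mu|\leq\min(j,1)}E_\mu v_{j,\mu},\qquad v_{j,\mu}\in V_j,
\]
and the maps $F\mapsto v_{j,\mu}$ are linear and equivariant. For each
$(j,m)$, these coordinates are related to those in the basis~\eqref{eq:vsh} by
an invertible matrix of size at most $3$.
\end{lemma}

\begin{proof}
Fix $j$. Since $Y_\ell^m(\hat z)=0$ for $m\neq0$, we have
$(\Y^\ell x)(\hat z)=\sum_\mu M_{\ell\mu}x_\mu e_\mu$, where
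$M_{\ell\mu}=C^{j,\mu}_{\ell,0,1,\mu}Y^0_\ell(\hat z)$ and
$|\mu|\leq\min(j,1)$. By equivariance, $\Y^\ell=\sum_\mu M_{\ell\mu}E_\mu$ on
$V_j$. The matrix $M$ is square, of size $1$ if $j=0$ and of size $3$
otherwise. It is invertible because the maps $\Y^\ell$ are linearly
independent. All the claims now follow from the fact that \eqref{eq:vsh} is a
basis.
\end{proof}

\subsection{Cross product formula}

The next identity is the Clebsch-Gordan series for Wigner matrices, written
for frame signals.

\begin{lemma}
\label{lem:product}
Let $x\in V_{j_1}$, $y\in V_{j_2}$ and $z^{(j_3)}=(x\otimes y)^{(j_3)}$. For
$\nu\in\{0,-1\}$,
\[
  E_1x\times E_\nu y
  =i\sum_{j_3}C^{j_3,1+\nu}_{j_1,1,j_2,\nu}\,E_{1+\nu}z^{(j_3)}.
\]
\end{lemma}

\begin{proof}
Both sides are equivariant in $(x,y)$, so it suffices to compare them at
$\hat z$. We have $e_1\times e_0=ie_1$ and $e_1\times e_{-1}=ie_0$, so the
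left side there is $i\,x_1y_\nu\,e_{1+\nu}$. By \eqref{eq:cg}, so is the right
side.
\end{proof}

\section{Two coefficients are enough}
\label{sec:complete}

\subsection{Adjacent coefficients cannot both vanish}

We use the standard ladder recursion, which also underlies the numerical
evaluation of coupling coefficients \citep{schulten1975}.

\begin{lemma}
\label{lem:adjacent}
For every path with $j_1\geq1$, at least one of $C^{j_3,1}_{j_1,1,j_2,0}$ and
$C^{j_3,0}_{j_1,1,j_2,-1}$ is nonzero.
\end{lemma}

\begin{proof}
Put $c(m,n)=C^{j_3,m+n}_{j_1,m,j_2,n}$, which is zero outside the box
$|m|\leq j_1$, $|n|\leq j_2$. The lattice points with $m+n\in\{0,1\}$ form a
staircase
\[
  \dots,\ (-1,1),\ (0,1),\ (0,0),\ \mathbf{(1,0)},\ \mathbf{(1,-1)},\
  (2,-1),\ (2,-2),\ \dots
\]
The projection onto $V_{j_3}$ sends $\ket{j_1,m}\otimes\ket{j_2,n}$ to
$c(m,n)\ket{j_3,m+n}$ and commutes with $J_\pm$. At a staircase point in the
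box, apply $J_+$ if $m+n=0$ and $J_-$ if $m+n=1$. This gives
\[
  \sqrt{j_3(j_3+1)}\;c(m,n)
  =\gamma^\pm_{j_1}(m)\,c(m\pm1,n)+\gamma^\pm_{j_2}(n)\,c(m,n\pm1).
\]
The two points on the right are the neighbors of $(m,n)$ on the staircase, and
each has a nonzero factor $\gamma$ if it lies in the box.

Suppose $c(1,0)=c(1,-1)=0$. Start at $(1,0)$, which is in the box, and walk
along the staircase in either direction. The recursion forces each new value
to be zero until we leave the box. We never return to the box, since both
coordinates are monotone. Hence $c(m,-m)=0$ for all $m$. But these are the
coordinates of the unit vector $\ket{j_3,0}$ in $V_{j_1}\otimes V_{j_2}$, a
contradiction.
\end{proof}

\subsection{Completeness and simulation of CGTP}

\begin{theorem}
\label{thm:main}
Let $(j_1,j_2)\neq(0,0)$ and $N\geq\max(j_1,j_2)+1$. A single VSTP of degree
$N$, preceded and followed by equivariant linear maps, computes
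$(x\otimes y)^{(j_3)}$ for all $j_3$ from $x\in V_{j_1}$ and $y\in V_{j_2}$.
In particular, every path other than $(0,0,0)$ is interactable under VSTP.
\end{theorem}

\begin{proof}
Exchanging the inputs changes the cross product and each
$z^{(j_3)}=(x\otimes y)^{(j_3)}$ by at most a sign, so assume $j_1\geq1$. The
signals $E_1x$ and $E_0y+E_{-1}y$ lie in $S_N$, and Lemma~\ref{lem:product}
gives
\[
  E_1x\times(E_0y+E_{-1}y)
  =i\sum_{j_3}\Bigl(C^{j_3,1}_{j_1,1,j_2,0}\,E_1z^{(j_3)}
  +C^{j_3,0}_{j_1,1,j_2,-1}\,E_0z^{(j_3)}\Bigr).
\]
For each $j_3$, one of the two coefficients is nonzero by
Lemma~\ref{lem:adjacent}. Read off the corresponding frame coordinate
(Lemma~\ref{lem:basis}) and divide by $i$ times that coefficient. The result
is $z^{(j_3)}$.
\end{proof}

\begin{remark}[Real features]
All the spaces above are complexifications of real representations. Splitting
the linear maps into real and imaginary parts expresses the computation
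through four real VSTPs. At least one term in this expansion is nonzero on
each path, so interactability also holds over $\mathbb{R}$.
\end{remark}

\begin{remark}[A case in the original proof]
The selection rules of \citet[Theorem~5.1]{xie2026} admit the labels
$\ell_i=j_i$ when the $j_i$ are distinct with even sum, for example $(1,2,3)$.
Case~1 of their completeness proof chooses these labels. That interaction is
in fact zero. Harmonics with $\ell=j$ are tangent to the sphere, so the cross
product of two of them is radial and is orthogonal to a third.
Theorem~\ref{thm:main} shows that their conclusion is nevertheless correct.
\end{remark}

\section{Asymptotic runtimes}
\label{sec:runtime}

We count exact arithmetic operations. As usual, constants that depend only on
the degrees, such as the Clebsch-Gordan coefficients, are precomputed.
Table~\ref{tab:runtime} lists the bounds.

\begin{table}[ht]
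\centering
\caption{Cost of computing every output irrep, for input degrees at most $L$.}
\label{tab:runtime}
\medskip
\begin{tabular}{lcc}
\toprule
Method & One pair of irreps & Full CGTP\\
\midrule
Sparse summation & $O(L^3)$ & $O(L^5)$\\
VSTP (Corollary~\ref{cor:runtime}) & $O(L^2\log^2L)$ & $O(L^4\log^2L)$\\
Polynomial product (Theorem~\ref{thm:poly}) & $O(L^2\log L)$ & $O(L^4\log L)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{CGTP from VSTP}

Like \citet{xie2026}, we use the fast scalar spherical harmonic transform
\citep{driscoll1994,healy2003}. Let $B$ be a power of two, and let $f$ be a
combination of spherical harmonics of degree less than $B$. Then one can pass
exactly, in either direction, between the coefficients of $f$ and its values
on a $2B\times2B$ equiangular grid in $O(B^2\log^2B)$ operations.

\begin{corollary}
\label{cor:runtime}
A VSTP of degree $N$ costs $O(N^2\log^2N)$ operations, and full CGTP can be
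simulated with VSTPs in $O(L^4\log^2L)$ operations.
\end{corollary}

\begin{proof}
Choose a power of two $B$ with $2N<B\leq4N$. The sum in \eqref{eq:vsh} has
three terms, so this orthogonal change of basis and its inverse cost $O(N^2)$.
A VSTP then needs six scalar transforms to the grid, $O(N^2)$ cross products,
and three scalar transforms back. This proves the first bound.

For full CGTP, multiply the two scalars directly and apply
Theorem~\ref{thm:main} with $N=L+1$ to each of the other $(L+1)^2-1$ pairs. By
Lemma~\ref{lem:basis}, the linear maps around each VSTP cost $O(L^2)$.
\end{proof}

This completes the proof of the result of \citet{xie2026}.

\subsection{CGTP from a polynomial product}

If only the runtime of full CGTP is wanted, the sphere can be dropped
altogether. Identify $V_j$ with the polynomials in $t$ of degree at most $2j$
by
\begin{equation}
  \ket{j,m}=\frac{t^{j+m}}{\sqrt{(j+m)!\,(j-m)!}}.
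  \label{eq:poly}
\end{equation}
For $f\in V_j$, define
\[
  f_r=\frac{(2j-r)!}{r!}\,\partial_t^rf,
  \qquad \tilde f(t,w)=\sum_{r=0}^{2j}f_r(t)\,w^r.
\]

\begin{theorem}
\label{thm:poly}
Let $f\in V_{j_1}$, $g\in V_{j_2}$ and $0\leq k\leq2\min(j_1,j_2)$. The
coefficient of $w^k$ in $\tilde f(t,w)\,\tilde g(t,-w)$ equals
$(f\otimes g)^{(j_1+j_2-k)}$ times a nonzero constant that depends only on
$j_1,j_2,k$. Consequently, full CGTP costs $O(L^4\log L)$ operations.
\end{theorem}

\begin{proof}[Proof sketch]
By the Leibniz rule, the coefficient of $w^k$ intertwines the ladder
operators, so Schur's lemma identifies it. A two-dimensional FFT convolution
computes all the coefficients at once. Appendix~\ref{app:poly} gives the full
proof.
\end{proof}

\begin{remark}
The identity is classical. The coefficients are the transvectants of binary
forms, and $\tilde f$ is the polynomial analogue of the Cohen-Kuznetsov
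series, whose products generate the Rankin-Cohen brackets
\citep{cohen1975,zagier1994,olver2000}. We have not seen it used to bound the
cost of CGTP.
\end{remark}

\section{Limitations}

Our bounds count exact operations and say nothing about numerical stability or
speed at small $L$. In particular, the factorial weights in
Theorem~\ref{thm:poly} vary so widely that a direct floating-point
implementation should be expected to lose accuracy. That method also treats
one pair of irreps at a time, whereas a VSTP accepts all degrees at once.
Finally, we bypass the intermediate results of \citet{xie2026}, namely the
$9j$ formula and the selection rules for individual orbital labels, and we do
not rederive them.

\section{Conclusion}

Completeness of VSTP follows from evaluating a cross product at the north pole
and from the fact that a nonzero solution of a three-term recursion has no two
consecutive zeros. One VSTP per pair of irreps then gives full CGTP in
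$O(L^4\log^2L)$ operations. A polynomial product gives $O(L^4\log L)$, within
one logarithmic factor of the size of the output.

\appendix

\section{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

\begin{proof}
Let $A_a=2at-t^2\partial_t$. Under \eqref{eq:poly}, the ladder operators on
$V_j$ become $J_-=\partial_t$ and $J_+=A_j$. The Leibniz rule gives
\[
  (A_au)v+u(A_bv)=A_{a+b}(uv),
  \qquad
  \partial_t^rA_j=A_{j-r}\partial_t^r+r(2j-r+1)\partial_t^{r-1}.
\]
For $f\in V_j$, multiplying the second identity by $(2j-r)!/r!$ gives
\[
  (J_+f)_r=A_{j-r}f_r+f_{r-1},\qquad\text{where } f_{-1}=0.
\]

Put $j_3=j_1+j_2-k$. The coefficient of $w^k$ is
$B_k(f,g)=\sum_{r+s=k}(-1)^sf_rg_s$, and
\begin{align*}
  B_k(J_-f,g)+B_k(f,J_-g)&=\partial_tB_k(f,g),\\
  B_k(J_+f,g)+B_k(f,J_+g)&=A_{j_3}B_k(f,g)
  +\sum_{r+s=k}(-1)^s\bigl(f_{r-1}g_s+f_rg_{s-1}\bigr).
\end{align*}
The terms of the last sum cancel in pairs. Also $B_k\neq0$, because
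$B_k(t^k,1)=(2j_1-k)!\,(2j_2)!$.

The values of $B_k$ therefore span a nonzero finite-dimensional space of
polynomials that is stable under $A_{j_3}$. Since
$A_{j_3}t^d=(2j_3-d)t^{d+1}$, the largest degree in this space is $2j_3$. So
$B_k$ is a nonzero map $V_{j_1}\otimes V_{j_2}\to V_{j_3}$. It is equivariant,
because it commutes with $J_\pm$, which generate the complexified Lie algebra.
As $V_{j_3}$ occurs once in $V_{j_1}\otimes V_{j_2}$, Schur's lemma shows that
$B_k$ is a nonzero multiple of the Clebsch-Gordan projection.

For the runtime, let $j_1,j_2\leq L$. Each of the $O(L^2)$ coefficients of
$\tilde f$ and $\tilde g$ is a constant times one input component. The product
has degree at most $4L$ in each variable, so two-dimensional FFTs of size
$O(L)\times O(L)$ compute it in $O(L^2\log L)$ operations. Rescaling its
coefficients gives every $(f\otimes g)^{(j_3)}$ in $O(L^2)$ more. Summing over
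the $(L+1)^2$ pairs gives $O(L^4\log L)$.
\end{proof}

\end{document}
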